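# On approximate solutions for robust symmetric cone optimization with positive perturbation directions, and the 2→4 norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust multi-objective convex programs with finitely many uncertain constraints over a symmetric cone of rank $r$, when the perturbation directions lie in the cone. Suppose that the parameters of each constraint range over a Euclidean ball, and fix $\eta>0$. Under boundedness and Slater assumptions, we compute with polynomially many real operations a robust feasible point that is $\epsilon$-optimal relative to the problem whose uncertainty is inflated by $r^{1/8+\eta}$. The underlying theorem gives a deterministic polynomial-time $d^{1/16+\eta}$-approximation of the $2\to4$ norm of any matrix with $d$ columns. The best previous factor known to us is $d^{1/8}$. For each fixed even $q\ge4$, our factor for the $2\to q$ norm is $d^{1/8-1/(4q)+\eta}$. For arbitrary sign-invariant compact convex parameter sets given by a linear optimization oracle, we obtain the inflation factor $\sqrt r$. We also show that polynomially many oracle calls cannot improve it by more than $O(\sqrt{\log r})$. For second-order cone constraints, every fixed factor greater than one is attainable.

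**Keywords** Robust symmetric cone optimization · Approximate solutions · Euclidean Jordan algebras · Hypercontractive norms · Approximation algorithms

**Mathematics Subject Classification** 90C17 · 90C22 · 90C29 · 90C34 · 68W25

## 1 Introduction

Robust optimization [1] requires a constraint to hold for every value of its data in a prescribed set. For conic constraints, Jeyakumar and Li [2] proved strong duality for robust semidefinite programs, and Lee and Lee [3] treated their approximate solutions. Alzalg and Oulha [4] gave $\epsilon$-optimality and $\epsilon$-duality theorems for multi-objective programs over symmetric cones. They singled out uncertainty sets whose perturbation directions belong to the cone. These works characterize approximate solutions under a constraint qualification. We ask how well such solutions can be computed.

Even feasibility is difficult in this model. Let $W$ be a matrix with rows $w_1,\dots,w_l\in\mathbb R^d$, and put $\|W\|_{2\to q}=\max_{\|v\|_2=1}\|Wv\|_q$. Then

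$$
I+\sum_{j=1}^l u_jw_jw_j^{\mathsf T}\succeq0\quad\text{for all }\|u\|_2\le\rho
\qquad\Longleftrightarrow\qquad \rho\,\|W\|_{2\to4}^2\le1 .
$$

Barak et al. [5] connected the $2\to4$ norm with small-set expansion and quantum separability. They also showed that, under the exponential time hypothesis, it has no polynomial-time constant-factor approximation. We therefore measure an algorithm by the factor by which it inflates the uncertainty.

For ellipsoidal uncertainty in a matrix inequality of order $r$, with arbitrary directions, the classical factor is at most $\sqrt r$ [6]. Constant factors are known for boxes with directions of bounded rank [7], and second-order cone constraints under ellipsoidal uncertainty have an exact semidefinite description [8]. For the $2\to4$ norm, a spectral bound gives the factor $d^{1/4}$. Hopkins and Tiegel [9] recently obtained $d^{1/8}$; see also Guth, Maldague and Urschel [10]. This corresponds to the inflation factor $r^{1/4}$ in the constraint above. Our main theorem halves this exponent, up to an arbitrarily small loss, and holds over every symmetric cone.

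Table 1 collects our notation. For Euclidean Jordan algebras we refer to [11].

**Table 1** Jordan algebraic notation

| Notation | Meaning |
|---|---|
| $\mathcal J$, $r$, $e$ | A Euclidean Jordan algebra, its rank and its identity |
| $\mathcal K$ | The cone of squares; $x\succeq0$ means $x\in\mathcal K$, and $x\succ0$ means $x\in\operatorname{int}\mathcal K$ |
| $x\bullet w$, $\lVert x\rVert$ | $\operatorname{trace}(x\circ w)$ and $\sqrt{x\bullet x}$ |
| $L(x)$ | The operator $w\mapsto x\circ w$ |
| $P(x,w)$ | $L(x)L(w)+L(w)L(x)-L(x\circ w)$; for matrices, $z\mapsto\frac12(xzw+wzx)$ |
| $P(x)$ | $P(x,x)$ |

Let $T$ be a finite set. For $t\in T$, put

$$
G^{(t)}(x,u)=\bar a^{(t)}(x)+\sum_{j=1}^l u_j\,\ell_j^{(t)}(x)\,b_j^{(t)},
$$

where $\bar a^{(t)}:\mathbb R^m\to\mathcal J$ and $\ell_j^{(t)}:\mathbb R^m\to\mathbb R$ are affine. Taking each $\ell_j^{(t)}$ to be $1$ or a coordinate of $x$ gives uncertain columns, as in [4]. Let $\mathcal B$ be a ball of radius $R$ in $\mathbb R^m$. The robust problem at level $\rho>0$ is

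$$
(\mathrm{RP}_\rho)\quad
\begin{cases}
\min & (f_1(x),\dots,f_K(x))\\
\text{s.t.} & G^{(t)}(x,u)\succeq0,\quad \forall u\in\rho U^{(t)},\ t\in T,\qquad x\in\mathcal B,
\end{cases}
$$

where each $f_k:\mathbb R^m\to\mathbb R$ is convex. Denote its feasible set by $\mathcal F(\rho)$ and put $f=\sum_kf_k$. For $\theta\ge1$, we call $\bar x$ a *$(\theta,\epsilon)$-solution* if

$$
\bar x\in\mathcal F(\rho)\qquad\text{and}\qquad f(\bar x)\le f(x)+\epsilon\quad\text{for all }x\in\mathcal F(\theta\rho).
$$

The first assumption below is in force throughout. The second is used only in Sect. 4.

**Assumption 1.1** All directions satisfy $b_j^{(t)}\succeq0$. Each $U^{(t)}\subset\mathbb R^l$ is nonempty, compact, convex and invariant under sign changes of the coordinates. An oracle returns a maximizer of any linear function over $U^{(t)}$.

**Assumption 1.2** The set $\mathcal F(\theta\rho)$ contains a ball of radius $\delta>0$ whose center $x^0$ satisfies $\bar a^{(t)}(x^0)\succ0$ for all $t$. Values and subgradients of $f$ are available, and $\max_{\mathcal B}f-\min_{\mathcal B}f\le V$.

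We count real arithmetic operations, roots, spectral decompositions and oracle calls. The result on matrix norms also holds in the bit model. Table 2 lists the factors that we attain with polynomially many operations, for each fixed $\eta>0$.

**Table 2** Attainable inflation factors

| Sets $U^{(t)}$ | $\theta$ | Result |
|---|---|---|
| Euclidean balls | $r^{1/8+\eta}$ | Theorem 3.1 |
| $\ell_p$ balls, $p=q/(q-2)$, with $q\ge4$ even and fixed | $r^{1/(4p)+\eta}$ | Theorem 3.1 |
| Any sets allowed by Assumption 1.1 | $\sqrt r$ | Proposition 2.2 |
| The same sets, with $r$ fixed | $1+\eta$ | Proposition 6.1 |

Section 2 introduces test elements and a replacement lemma for positive multilinear forms. Section 3 proves the main approximation theorem. Section 4 derives $(\theta,\epsilon)$-solutions and dual certificates. Section 5 gives the oracle lower bound, and Sect. 6 specializes to second-order cones.

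## 2 Test elements

In this section, we study the worst-case perturbation of a single constraint. We begin with standard facts from [11, Chapters II–IV].

**Proposition 2.1** *The following hold in every Euclidean Jordan algebra.*

1. *The cone $\mathcal K$ is self-dual. The operator $L(x)$ is self-adjoint, and it is positive semidefinite if $x\succeq0$.*
2. *We have $P(x)e=x^2$, $P(x)\mathcal K\subseteq\mathcal K$ and $P(P(x)w)=P(x)P(w)P(x)$. If $x\succ0$, then $P(x^{-1/2})=P(x^{1/2})^{-1}$ maps $\mathcal K$ onto itself and $x$ to $e$.*
3. *Every $x$ has a spectral decomposition $\sum_i\lambda_ic_i$ into orthogonal primitive idempotents. These satisfy $\operatorname{trace}(c_i)=\|c_i\|=1$, $P(c_i)w=(c_i\bullet w)c_i$ and $P(x)c_i=\lambda_i^2c_i$.*

**Lemma 2.1** *For all $a,b,x,w\in\mathcal J$, we have $a\bullet P(x,w)b=x\bullet P(a,b)w$. If $x,w\succeq0$, the operator $P(x,w)$ is positive semidefinite.*

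*Proof* Both sides of the identity equal

$$
(a\circ x)\bullet(b\circ w)+(a\circ w)\bullet(b\circ x)-(a\circ b)\bullet(x\circ w).
$$

If $x\succ0$, write $w=P(x^{1/2})w'$ with $w'\succeq0$. Polarizing the formula in Proposition 2.1(2) gives $P(x,w)=P(x^{1/2})L(w')P(x^{1/2})$, which is positive semidefinite. The case $x\succeq0$ follows by continuity. $\square$

Fix $a_1,\dots,a_l\succeq0$ and a set $U$ as in Assumption 1.1. Define

$$
A(u)=\sum_ju_ja_j,\qquad \mathcal Az=(a_j\bullet z)_{j=1}^l,\qquad
\Lambda=\max_{u\in U}\lambda_{\max}(A(u)).
$$

Since $A(u)\preceq A(|u|)$, there is a maximizer $u^\star\ge0$. Put $A^\star=A(u^\star)$, and let $c$ be a primitive idempotent for its largest eigenvalue. Then

$$
A^\star\succeq\Lambda c,\qquad P(A^\star)c=\Lambda^2c,\qquad
\langle u^\star,\mathcal Ac\rangle=\max_{u\in U}\langle u,\mathcal Ac\rangle=\Lambda. \tag{1}
$$

The objects $u^\star$, $A^\star$ and $c$ occur only in the analysis.

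All our algorithms have the following form. Choose a finite set $\mathcal Z\subset\mathcal K$ of *test elements*. For each $z\in\mathcal Z$, find a maximizer $u(z)\ge0$ of $\langle u,\mathcal Az\rangle$ over $U$. Return

$$
\beta=\beta(\mathcal Z)=\max_{z\in\mathcal Z}\lambda_{\max}\bigl(A(u(z))\bigr)
$$

and a scenario $u(z)$ attaining it. Clearly $\beta\le\Lambda$. Moreover,

$$
A^\star\bullet z\le\max_{u\in U}\langle u,\mathcal Az\rangle=A(u(z))\bullet z\le\beta\operatorname{trace}(z),\qquad z\in\mathcal Z. \tag{2}
$$

Call a multilinear form $F:\mathcal J^{N+1}\to\mathbb R$ *positive* if it is nonnegative on $\mathcal K^{N+1}$. Fill any $N$ of its arguments with members of $\{e,a_1,\dots,a_l\}$. The remaining linear function has the form $x\mapsto z\bullet x$, and $z\succeq0$ by self-duality. Let $\mathcal Z_F$ be the set of all such $z$. It has at most $(N+1)(l+1)^N$ elements.

**Lemma 2.2** (Replacement lemma) *Let $F$ be positive and $\kappa\ge0$. If $A^\star\bullet z\le\kappa\operatorname{trace}(z)$ for all $z\in\mathcal Z_F$, then*

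$$
\Lambda^{N+1}F(c,\dots,c)\le\kappa^{N+1}F(e,\dots,e).
$$

*Proof* Write $A^\star=\Lambda c+(A^\star-\Lambda c)$ and expand. By (1) and positivity,

$$
\Lambda^{N+1}F(c,\dots,c)\le F(A^\star,\dots,A^\star).
$$

Now fill all but one argument of $F$ with copies of $A^\star$ and $e$. Since $A^\star$ is a nonnegative combination of the $a_j$, the remaining linear function is represented by a nonnegative combination of elements of $\mathcal Z_F$. Its value at $A^\star$ is therefore at most $\kappa$ times its value at $e$. Apply this to the $N+1$ arguments in turn. $\square$

**Proposition 2.2** *For $\mathcal Z=\{e,a_1,\dots,a_l\}$, we have $\Lambda\le\sqrt r\,\beta$.*

*Proof* Apply Lemma 2.2 to $F(x,w)=x\bullet w$, with $\kappa=\beta$ from (2). This gives $\Lambda^2\le\beta^2r$. $\square$

## 3 Approximation theorem

In this section, $q=2s\ge4$ is an even integer and

$$
p=\frac{s}{s-1}=\frac q{q-2},\qquad U=\{u:\|u\|_p\le1\}.
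$$

The Euclidean ball is the case $q=4$. We assume that some $a_j\neq0$, so that $\Lambda>0$. Powers of vectors are taken coordinatewise. If $\mathcal Az\ne0$, then $u(z)=(\mathcal Az/\|\mathcal Az\|_s)^{s-1}$; otherwise we take $u(z)=0$. With $y^\star=\mathcal Ac$, relations (1) and (2) give

$$
\|y^\star\|_s=\Lambda,\qquad u^\star=(y^\star/\Lambda)^{s-1},\qquad
\|\mathcal Az\|_s\le\beta\operatorname{trace}(z)\quad(z\in\mathcal Z). \tag{3}
$$

Two lemmas precede the theorem. The first improves the constant in (2).

**Lemma 3.1** *For every $z\in\mathcal Z$, we have $A^\star\bullet z\le\kappa\operatorname{trace}(z)$, where $\kappa=\Lambda(\beta/\Lambda)^p$.*

*Proof* We may assume that $y=\mathcal Az\ne0$. Since $c\bullet A(u(z))\le\beta$,

$$
\sum_jy_j^{s-1}y_j^\star\le\beta\|y\|_s^{s-1}.
$$

Hölder's inequality gives

$$
\sum_jy_j(y_j^\star)^{s-1}
\le\Bigl(\sum_jy_j^{s-1}y_j^\star\Bigr)^{\frac1{s-1}}\Bigl(\sum_j(y_j^\star)^s\Bigr)^{\frac{s-2}{s-1}}
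\le\beta^{\frac1{s-1}}\,\|y\|_s\,\Lambda^{\frac{s(s-2)}{s-1}}.
$$

Divide by $\Lambda^{s-1}$ and use (3). We obtain

$$
A^\star\bullet z\le(\beta/\Lambda)^{1/(s-1)}\,\beta\operatorname{trace}(z)=\kappa\operatorname{trace}(z).\qquad\square
$$

We next construct positive forms that are large at $c$ and small at $e$. For $x,w\in\mathcal J$, let $C(x,w)$ be the symmetric $l\times l$ matrix

$$
C_{ij}(x,w)=a_i\bullet P(x,w)a_j=x\bullet P(a_i,a_j)w.
$$

Lemma 2.1 yields two kinds of positivity. By the first expression, the matrix $C(x,w)$ is positive semidefinite when $x,w\succeq0$. By the second, each entry is a positive semidefinite bilinear form on $\mathcal J$. In particular,

$$
|C_{ij}(x,w)|\le C_{ij}(x,x)^{1/2}\,C_{ij}(w,w)^{1/2}. \tag{4}
$$

Define the multilinear map $\Phi:\mathcal J^{q-1}\to\mathcal J$ by

$$
\Phi(x_1,\dots,x_{q-1})=\sum_{i,j=1}^l\Bigl(\prod_{k=1}^{s-1}C_{ij}(x_{2k-1},x_{2k})\Bigr)P(a_i,a_j)\,x_{q-1}.
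$$

We say that $x\in\mathcal J$ is *tested* if $x^2,P(x)a_1,\dots,P(x)a_l$ all belong to $\mathcal Z$. These elements always lie in $\mathcal K$.

**Lemma 3.2** *The map $\Phi$ has the following properties.*

1. *It maps $\mathcal K^{q-1}$ into $\mathcal K$.*
2. *$\Phi(c,\dots,c)=\Lambda^qc$.*
3. *If $x$ and $x'=\Phi(x,\dots,x)$ are tested, then $\|x'\|\le\beta^q\|x\|^{q-1}$.*

*Proof* Let $D$ be the entrywise product of the matrices $C(x_{2k-1},x_{2k})$, $1\le k\le s-1$. If all arguments lie in $\mathcal K$, then $D$ is positive semidefinite by the Schur product theorem. Writing $D=\sum_\alpha\xi_\alpha\xi_\alpha^{\mathsf T}$, we get

$$
\Phi(x_1,\dots,x_{q-1})=\sum_\alpha P(A(\xi_\alpha))\,x_{q-1}\succeq0.
$$

For the second property, Proposition 2.1(3) gives $C_{ij}(c,c)=y_i^\star y_j^\star$. Hence $D=\xi\xi^{\mathsf T}$ with $\xi=(y^\star)^{s-1}=\Lambda^{s-1}u^\star$. By (1),

$$
\Phi(c,\dots,c)=\Lambda^{2s-2}P(A^\star)c=\Lambda^qc.
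$$

For the third, let $w$ be any tested element. We have $\operatorname{trace}(P(w)a_j)=a_j\bullet w^2$. Two applications of (3) give

$$
\sum_{i,j}C_{ij}(w,w)^s=\sum_j\|\mathcal A(P(w)a_j)\|_s^s
\le\beta^s\|\mathcal A(w^2)\|_s^s\le\beta^q\|w\|^q. \tag{5}
$$

Now use (4), Hölder's inequality, and (5) for $w=x$ and $w=x'$:

$$
\begin{aligned}
\|x'\|^2&=\sum_{i,j}C_{ij}(x,x)^{s-1}C_{ij}(x,x')\\
&\le\Bigl(\sum_{i,j}C_{ij}(x,x)^s\Bigr)^{\frac{q-1}q}\Bigl(\sum_{i,j}C_{ij}(x',x')^s\Bigr)^{\frac1q}
\le\beta^q\|x\|^{q-1}\|x'\|.
\end{aligned}
$$

The third property follows. $\square$

We compose $\Phi$ along a tree. Let $\Phi_0(x)=x$, and let $\Phi_{k+1}$ be obtained by applying $\Phi$ to $q-1$ copies of $\Phi_k$ with disjoint lists of arguments. Fix a depth $H\ge0$, and put

$$
N=(q-1)^H,\qquad F(x_0,\dots,x_N)=x_0\bullet\Phi_H(x_1,\dots,x_N),\qquad g_k=\Phi_k(e,\dots,e).
$$

The form $F$ is positive by Lemma 3.2(1). Our test set is

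$$
\mathcal Z_H=\mathcal Z_F\cup\{g_k^2,\ P(g_k)a_j:\ 0\le k\le H,\ 1\le j\le l\}.
$$

**Theorem 3.1** (Approximation theorem) *Let $a_1,\dots,a_l\succeq0$, let $q\ge4$ be even, and let $U$ be the unit $\ell_p$ ball with $p=q/(q-2)$. Then $\beta=\beta(\mathcal Z_H)$ satisfies*

$$
\beta\le\Lambda\le r^{\frac1{4p}\left(1+\frac1N\right)}\beta .
$$

*The number $\beta$ and a scenario attaining it are computed with $(l+1)^N\operatorname{poly}(l,\dim\mathcal J,N,q)$ operations. For the Euclidean ball, the factor is $r^{(1+3^{-H})/8}$.*

*Proof* Since $e=g_0^2\in\mathcal Z_H$, relation (3) shows that $\beta>0$. The tree contains $M=(N-1)/(q-2)$ copies of $\Phi$. By multilinearity and Lemma 3.2(2),

$$
F(c,\dots,c)=\Lambda^{qM}.
$$

Each of $g_0,\dots,g_H$ is tested, and $g_{k+1}=\Phi(g_k,\dots,g_k)$. Starting from $\|g_0\|=\sqrt r$, Lemma 3.2(3) gives $\|g_H\|\le\beta^{qM}r^{N/2}$ by induction. Thus

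$$
F(e,\dots,e)=e\bullet g_H\le\beta^{qM}r^{(N+1)/2}.
$$

By Lemma 3.1, we may apply Lemma 2.2 with $\Lambda/\kappa=(\Lambda/\beta)^p$. This yields

$$
(\Lambda/\beta)^{p(N+1)+qM}\le r^{(N+1)/2}.
$$

Since $qM=p(N-1)$, the exponent on the left is $2pN$, which proves the bound.

Each element of $\mathcal Z_F$ is found by evaluating $F$ while its free argument runs through a basis of $\mathcal J$. One evaluation requires $M$ evaluations of $\Phi$. There are at most $(N+1)(l+1)^N+(H+1)(l+1)$ test elements, and the operation count follows. $\square$

**Corollary 3.1** *Fix an even $q\ge4$ and $\eta>0$. A deterministic polynomial-time algorithm, given $W\in\mathbb Q^{l\times d}$, finds $v\ne0$ with*

$$
\frac{\|Wv\|_q}{\|v\|_2}\ge d^{-\left(\frac18-\frac1{4q}+\eta\right)}\,\|W\|_{2\to q}.
$$

*In particular, the $2\to4$ norm can be approximated within $d^{1/16+\eta}$.*

*Proof* We may assume $d\ge2$ and $W\ne0$. Let $\mathcal J$ be the real symmetric matrices of order $d$, and let $a_j=w_jw_j^{\mathsf T}$. Then

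$$
\max_{u\in U}v^{\mathsf T}A(u)v=\|Wv\|_q^2,\qquad \Lambda=\|W\|_{2\to q}^2.
$$

A unit top eigenvector $v$ of the best matrix $A(u(z))$ therefore satisfies $\|Wv\|_q^2\ge\beta$. Choose $H$ with $N\ge1/\eta$ and take square roots in Theorem 3.1. The resulting exponent is at most $\frac18-\frac1{4q}+\frac\eta8$.

The test elements are rational and have polynomial bit length. Each nonzero $A(u(z))$ is a positive multiple of the rational matrix $A((\mathcal Az)^{s-1})$. For each of these matrices, compute a rational vector whose Rayleigh quotient is within a factor $2^{\eta}$ of the largest eigenvalue. Return the vector with the best ratio $\|Wv\|_q/\|v\|_2$. The additional loss is at most $d^{\eta/2}$. $\square$

**Remark 3.1** Rows serve as test vectors in [9, 10], and the subsequent eigenvector step is used in [9]. Proposition 2.2 and Lemma 3.1 adapt these ideas, and depth $H=0$ recovers the factor $d^{1/8}$ of [9]. Inequality (5) is the usual proof that hypercontractive norms tensorize [5, 12], applied only to elements that the algorithm has computed. The improvement comes from combining the replacement lemma with the iterated map $\Phi$. Depth $H=1$ already gives $d^{1/12}$. We do not know whether the limiting exponent $1/16$ is optimal.

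## 4 $\epsilon$-Optimality and $\epsilon$-duality theorem

In this section, we pass from one constraint at one point to the problem $(\mathrm{RP}_\rho)$. A *$\theta$-procedure* for $U$ takes $a_1,\dots,a_l\succeq0$ and returns $\hat u\in U$ with $\Lambda\le\theta\lambda_{\max}(A(\hat u))$. Proposition 2.2 and Theorem 3.1 provide such procedures. The following lemma turns them into approximate separation routines.

**Lemma 4.1** *Let Assumptions 1.1 and 1.2 hold. Given $x$ and $t$, at most one call to a $\theta$-procedure for $U^{(t)}$ suffices to do one of the following.*

1. *Certify that $G^{(t)}(x,u)\succeq0$ for all $u\in\rho U^{(t)}$.*
2. *Find $z\succeq0$ and $u\in\theta\rho U^{(t)}$ such that the affine function $\psi=z\bullet G^{(t)}(\cdot,u)$ is nonconstant and $\psi(x)\le0$.*

*Proof* We drop $t$. If $\bar a(x)\not\succ0$, let $z$ be a primitive idempotent for its smallest eigenvalue and take $u=0$. Then $\psi(x)\le0<\psi(x^0)$.

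Otherwise, put $S=P(\bar a(x)^{-1/2})$ and $a_j=|\ell_j(x)|\,Sb_j\succeq0$. By sign invariance, the constraint holds at level $\rho$ exactly when $\rho\Lambda\le1$. Run the procedure, and let $\beta$ be the largest eigenvalue of $A(\hat u)$, with primitive idempotent $\hat c$.

If $\theta\rho\beta\le1$, the first alternative holds. If not, take $z=S\hat c$ and $u_j=-\theta\rho\operatorname{sign}(\ell_j(x))\hat u_j$, where $\operatorname{sign}(0)=1$. Then

$$
\psi(x)=1-\theta\rho\beta<0\le\psi(x^0).\qquad\square
$$

We combine this lemma with the standard ellipsoid argument [13]. Extracting a dual certificate from the cuts is also standard [14].

**Theorem 4.1** (Approximate optimality and duality theorem) *Let Assumptions 1.1 and 1.2 hold, let $0<\epsilon\le V$, and suppose that each $U^{(t)}$ has a $\theta$-procedure. Then a $(\theta,\epsilon)$-solution $\bar x$ of $(\mathrm{RP}_\rho)$ is found in $O\bigl(m^2\log\frac{2RV}{\delta\epsilon}\bigr)$ iterations, each with at most $|T|$ procedure calls. The run also produces triples $(t_\nu,u_\nu,z_\nu)$, at most one per iteration, with $u_\nu\in\theta\rho U^{(t_\nu)}$ and $z_\nu\succeq0$, such that for some $\mu_\nu\ge0$,*

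$$
f(\bar x)-\epsilon\le\min_{x\in\mathcal B}\Bigl\{f(x)-\sum_\nu\mu_\nu\,z_\nu\bullet G^{(t_\nu)}(x,u_\nu)\Bigr\}\le\min_{x\in\mathcal F(\theta\rho)}f(x). \tag{6}
$$

*Proof* Start the central-cut ellipsoid method from $\mathcal B$. If the current center is outside $\mathcal B$, separate it from $\mathcal B$. Otherwise, apply Lemma 4.1 for every $t$. If it returns a function $\psi_\nu$, record it and cut with its gradient, retaining all points where $\psi_\nu\ge0$. In the remaining case the center lies in $\mathcal F(\rho)$. Accept it and cut with a subgradient of $f$, stopping if that subgradient is zero.

Perform more than $2m(m+1)\ln\frac{RV}{\delta\epsilon}$ iterations, unless the method stops. Put

$$
\Pi=\{x\in\mathcal B:\psi_\nu(x)\ge0\text{ for all }\nu\}\supseteq\mathcal F(\theta\rho),
$$

and let $x^*$ minimize $f$ over $\Pi$. We claim that some accepted center has value at most $f(x^*)+\epsilon$. This is clear if the method stopped.

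Otherwise, shrink the ball of Assumption 1.2 towards $x^*$ by the factor $\epsilon/V$. The resulting ball lies in $\Pi$, and $f\le f(x^*)+\epsilon$ on it. Each iteration multiplies the volume by at most $\exp(-1/(2m+2))$, so this ball has larger volume than the last ellipsoid. Hence one of its points $x'$ was cut off. Only an objective cut can remove a point of $\Pi$, and the center accepted at that step has value at most $f(x')$. This proves the claim. Let $\bar x$ be the best accepted center.

Each $\psi_\nu$ is nonconstant and is nonnegative on a ball around $x^0$, so $\psi_\nu(x^0)>0$. Lagrange duality for $\min_\Pi f$ now gives the first inequality in (6). The second holds because every $\psi_\nu$ is nonnegative on $\mathcal F(\theta\rho)$. $\square$

## 5 A lower bound for general uncertainty sets

In this section, we show that Proposition 2.2 is nearly optimal when $U$ is accessible only through its oracle. Thus the improvement in Theorem 3.1 depends on the shape of $U$. Hiding a long vertex behind an oracle is a classical device [15]. Here all the hidden vertices must be built from polynomially many fixed positive directions.

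**Theorem 5.1** *For every integer $k\ge1$, there are $C,\gamma>0$ with the following property. For infinitely many $r$, there are real rank-one matrices $a_1,\dots,a_l\succeq0$ of order $r$, with $r\le l\le r^C$, such that the following holds. Suppose that a possibly randomized algorithm makes at most $l^k$ oracle calls and, for every $U$ and oracle allowed by Assumption 1.1, returns with probability at least $2/3$ a number $\beta$ with $\beta\le\Lambda\le\theta\beta$. Then $\theta\ge\gamma\sqrt{r/\log r}$.*

*Proof* Put $D=2k+2$, let $Q>D$ be prime, and index the $r=Q^2$ coordinates by the plane $\mathbb F_Q^2$. Let $\mathcal P$ be the set of bivariate polynomials over $\mathbb F_Q$ of degree at most $D$. Choose independent uniform signs $\sigma(\pi,\alpha)$ for $\pi\in\mathbb F_Q^2$ and $\alpha\in\mathbb F_Q$. For $g\in\mathcal P$, define $v_g(\pi)=\sigma(\pi,g(\pi))$.

Distinct polynomials agree at no more than $DQ$ points. By Hoeffding's inequality and a union bound, we can fix the signs so that

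$$
|v_g^{\mathsf T}v_{g'}|\le(\tau-1)Q\quad(g\ne g'),\qquad \tau=1+D+2\sqrt{\ln|\mathcal P|}.
$$

By Gershgorin's theorem, the Gram matrix of any $Q$ of these vectors has norm at most $\tau Q^2$. The sum of their outer products has the same norm. Consequently, for every $Z\succeq0$,

$$
v_g^{\mathsf T}Zv_g\le\tau Q\operatorname{trace}(Z)\quad\text{for all but fewer than $Q$ polynomials }g. \tag{7}
$$

For each line $\mathcal L$ and each restriction $\varphi=g|_{\mathcal L}$ with $g\in\mathcal P$, let $w$ equal $\sigma(\pi,\varphi(\pi))$ on $\mathcal L$ and zero elsewhere. Introduce the direction $ww^{\mathsf T}/Q$. There are $l=(Q^2+Q)Q^{D+1}\le Q^{D+4}$ directions. Let $u_g$ be the indicator vector of the pairs $(\mathcal L,g|_{\mathcal L})$. Every point lies on $Q+1$ lines and every two points lie on exactly one, so

$$
A(u_g)=I+v_gv_g^{\mathsf T}/Q.
$$

Define

$$
U_\circ=\{u:A(|u|)\preceq(\tau+1)I\},\qquad
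U_g=\operatorname{co}\bigl(U_\circ\cup\{u:|u|\le u_g\}\bigr).
$$

These sets are compact, convex and sign-invariant. We have $\Lambda\le\tau+1$ for $U_\circ$, and $\Lambda\ge Q+1$ for $U_g$.

Consider a query $y\in\mathbb R^l$. By semidefinite duality, there is $Z\succeq0$ with $a_j\bullet Z\ge|y_j|$ for all $j$ and $\max_{U_\circ}\langle y,u\rangle=(\tau+1)\operatorname{trace}(Z)$. If $g$ satisfies the inequality in (7), then

$$
\langle|y|,u_g\rangle\le A(u_g)\bullet Z\le(\tau+1)\operatorname{trace}(Z).
$$

Thus a correct answer for $U_\circ$ is also correct for $U_g$, with fewer than $Q$ exceptions $g$.

Fix an oracle for $U_\circ$, and let the oracle for $U_g$ copy it whenever its answer is correct. For fixed random bits, the runs on $U_\circ$ and $U_g$ differ for at most $l^kQ$ polynomials. Since $|\mathcal P|=Q^{(D+1)(D+2)/2}$, our choice of $D$ gives $l^kQ/|\mathcal P|\le1/Q$. Hence, for some $g$, the two runs agree with probability at least $1-1/Q>2/3$.

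Both runs are correct with probability at least $1/3$. Some common output therefore satisfies $\beta\le\tau+1$ and $\theta\beta\ge Q+1$. Since $\tau=O(\sqrt{\log r})$ for fixed $k$, the result follows. $\square$

## 6 An illustrative example

In this section, we consider second-order cones. They have rank two in every dimension, so Proposition 2.2 gives $\theta=\sqrt2$ with $l+1$ test elements. Maurey's sampling argument [16] brings the factor arbitrarily close to one.

**Proposition 6.1** *Let $U$ be as in Assumption 1.1, and put $\hat a_j=a_j/\operatorname{trace}(a_j)$ for $a_j\neq0$. Let $\mathcal Z$ contain $e$ and, for every average of $N$ of the $\hat a_j$ with repetitions allowed, a primitive idempotent for its largest eigenvalue. Then*

$$
\Lambda\le\bigl(1+r\sqrt{2/N}\bigr)\beta .
$$

*For a second-order cone, at most $l^N+1$ test elements therefore give $\theta=1+\sqrt{8/N}$.*

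*Proof* We may assume $\Lambda>0$. By (2), $\tau=\operatorname{trace}(A^\star)\le r\beta$. The element $A^\star/\tau$ is a convex combination of the $\hat a_j$, and $\|\hat a_j\|\le1$. An average of $N$ independent samples from this combination has mean squared error at most $1/N$. Hence some average $B$ satisfies $\|B-A^\star/\tau\|\le N^{-1/2}$.

Let $c'\in\mathcal Z$ be the idempotent chosen for $B$. Then $(c-c')\bullet B\le0$ and $\|c-c'\|\le\sqrt2$. Using (2) again,

$$
\Lambda-\beta\le(c-c')\bullet A^\star\le(c-c')\bullet(A^\star-\tau B)\le\tau\sqrt{2/N}.\qquad\square
$$

Finally, we explain why the certificate (6) allows several scenarios for one constraint. Let $c_1,c_2$ be orthogonal primitive idempotents of a second-order cone, let $\mathcal B$ be the disc of radius $2$ about the origin, and consider

$$
\min_{x\in\mathcal B}\ x_1+x_2\qquad\text{s.t.}\qquad (x_1+u_1)c_1+(x_2+u_2)c_2\succeq0,\quad\forall\,\|u\|_2\le1 .
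$$

The constraint says that $x_1,x_2\ge1$, so the optimal value is $2$. A Lagrangian with one scenario $u$ takes the value $-u_1-u_2\le\sqrt2$ at $x=-u$, whatever its multiplier. The two scenarios $(-1,0)$ and $(0,-1)$, with multipliers $c_1$ and $c_2$, give a Lagrangian identically equal to $2$.

The robust characteristic cone of [4] is here $\{(\zeta,\omega)\in\mathbb R_+^2\times\mathbb R:\omega\le\|\zeta\|_2\}$, which is not convex. Thus [4, Lemma 2.2] needs an additional hypothesis, such as the parameter sets being boxes. None of our results uses convexity of that cone.

## References

1. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
2. Jeyakumar, V., Li, G.Y.: Strong duality in robust semi-definite linear programming under data uncertainty. Optimization **63**, 713–733 (2014)
3. Lee, J.H., Lee, G.M.: On approximate solutions for robust convex semidefinite optimization problems. Positivity **22** (2018)
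4. Alzalg, B., Oulha, A.A.: On approximate solutions for robust semi-infinite multi-objective convex symmetric cone optimization. Positivity **26** (2022)
5. Barak, B., Brandão, F.G.S.L., Harrow, A.W., Kelner, J., Steurer, D., Zhou, Y.: Hypercontractivity, sum-of-squares proofs, and their applications. In: Proceedings of STOC, pp. 307–326 (2012)
6. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robustness. In: Handbook of Semidefinite Programming, pp. 139–162. Kluwer, Boston (2000)
7. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12**, 811–833 (2002)
8. Hildebrand, R.: An LMI description for the cone of Lorentz-positive maps II. Linear Multilinear Algebra **59**, 719–731 (2011)
9. Hopkins, S.B., Tiegel, S.: Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303 (2026)
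10. Guth, L., Maldague, D., Urschel, J.: Estimating the matrix $p\to q$ norm. SIAM J. Matrix Anal. Appl. **46** (2025)
11. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
12. Bhattiprolu, V., Ghosh, M., Guruswami, V., Lee, E., Tulsiani, M.: Inapproximability of matrix $p\to q$ norms. SIAM J. Comput. **52**, 132–155 (2023)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
14. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
15. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
16. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé V. École Polytechnique, Palaiseau (1981)
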